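# Learning Adversarial Linear MDPs from First Moments: $\sqrt K$ Regret in Polynomial Time without Observing a Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear Markov decision processes in which the transitions are unknown, the losses are adversarial, and the learner sees no states, actions or transitions. After deploying a policy, it receives only noisy unbiased estimates of that policy's expected feature vector and total loss. Existing algorithms for linear MDPs regress on individual trajectories, and the quantities they need are not even identifiable from this feedback. We give a polynomial-time algorithm with $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$ regret over $K$ episodes, with high probability against an adaptive adversary. To our knowledge, no polynomial guarantee was known in this model even for a fixed, known loss.

The main ingredient is an exploration bonus whose expectation is a linear function of the expected features of a few executable policies. With it, polynomially many measurements of *relative* accuracy certify a linear inequality for all policies. We show how to take these measurements while the average played feature stays near a prescribed target, and how to pay for them under adversarial losses.

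## 1 Introduction

For adversarial linear Markov decision processes (MDPs) with unknown transitions and bandit feedback, efficient algorithms improved from $K^{14/15}$ regret (Luo et al., 2021) to $K^{3/4}$ (Liu et al., 2024). Liu, Wei and Zhou (2026) then reached $\widetilde O(d^5H^{9/2}\sqrt K)$, where $d$ is the feature dimension and $H$ the horizon, using only the total loss of each episode. Kulkarni et al. (2026) and Levy et al. (2026) obtain the $\sqrt K$ rate from per-step losses.

The algorithm of Liu, Wei and Zhou views the MDP as a linear bandit. A policy $\pi$ is an arm, and its feature $\phi^\pi$ lists the expected state-action features at the $H$ layers. Their loss estimator never looks at the trajectory. Trajectories are needed only to learn the set $\mathcal K$ of all policy features, which is done by least-squares value iteration on stored transitions.

We ask whether the bandit view is sufficient by itself. Suppose that playing $\pi$ reveals a noisy copy of $\phi^\pi$, a noisy total loss, and nothing else. This is the position of someone who deploys a policy to a population and receives only average statistics for each stage, with no way to follow an individual between stages. The total loss alone is not enough: Zhuo et al. (2026) show that regret is then exponential in $H$, even with two states per layer.

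We prove that these first moments suffice for the optimal rate in $K$, in polynomial time (Theorem 2.1). The guarantee holds with high probability against an adaptive adversary, and actions are accessed only through linear optimization. The measurement may be fixed in advance and need not depend on anything the learner has computed. Our polynomial in $d$ and $H$ is much larger than those known with observed trajectories, and we have not optimized it.

There are two obstacles. First, the usual statistics cannot be recovered. Consider a layer with states $s\in\{-1,0,1\}$ and features $(1,s)/\sqrt2$. One MDP always enters state $0$, and another enters $\pm1$ with equal probability. Their policy features agree, but their feature covariances and expected elliptical bonuses differ. In the second MDP, an elliptical bonus built from mean features never becomes small. We use a different bonus, which measures how much the greedy action changes when the estimated value is perturbed. Its expectation, even after clipping, can be read from differences of policy features.

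Second, there are no stored transitions on which to evaluate a new policy. Every policy considered during planning must be executed, and under adversarial losses any departure from the intended feature can be costly. We show that planning needs only relative accuracy. We then mix each measured policy with earlier ones that cancel its departure from the target. One approximate separation query for $\mathcal K$ then costs about $\sqrt K$ regret. Finally, we run the outer algorithm of Liu, Wei and Zhou in blocks, each of which earns enough to pay for its own queries.

Section 2 states the model and the result. Section 3 presents the outer algorithm, and Section 4 explains its analysis. Section 5 constructs the separation procedure and the planner. Section 6 bounds the running time. Further related work and the remaining proofs are in the appendices.

## 2 Preliminaries

The MDP has countable state sets $\mathcal S_1,\dots,\mathcal S_{H+1}$, a finite action set $\mathcal A$, a fixed initial state, and fixed unknown kernels $P_h$. In episode $k\in[K]$, the adversary chooses losses $\ell_{k,h}:\mathcal S_h\times\mathcal A\to[0,1]$. It may use the entire past, but not the learner's randomness in episode $k$. The learner chooses a Markov policy $\pi_k$. The policy acts on the states it encounters, but those states are not reported to the learner. With $V_k^\pi=\mathbb E^\pi[\sum_h\ell_{k,h}(s_h,a_h)]$, the regret is
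$$\mathrm{Reg}_K=\sum_{k=1}^KV_k^{\pi_k}-\min_\pi\sum_{k=1}^KV_k^\pi .$$

**Linear MDPs.** We use the normalization of Liu, Wei and Zhou (2026), which follows Jin et al. (2020). For known maps $\phi_h:\mathcal S_h\times\mathcal A\to\mathbb R^d$,
$$P_h(s'\mid s,a)=\langle\phi_h(s,a),\psi_h(s')\rangle,\qquad \ell_{k,h}(s,a)=\langle\phi_h(s,a),\theta_{k,h}\rangle .$$
Here $\|\phi_h\|\le1$, $\|\theta_{k,h}\|\le\sqrt d$, and $\|\sum_{s'}\psi_h(s')f(s')\|\le\sqrt d\,\|f\|_\infty$ for bounded $f$.

Put $p=dH$ and $\phi_h^\pi=\mathbb E^\pi[\phi_h(s_h,a_h)]$. Stacking the layers gives $\phi^\pi,\theta_k\in\mathbb R^p$, with $\|\phi^\pi\|\le\sqrt H$, $\|\theta_k\|\le\sqrt p$ and $V_k^\pi=\langle\phi^\pi,\theta_k\rangle$. Let $\mathcal K$ be the set of all $\phi^\pi$.

**First-moment feedback.** After episode $k$ the learner receives only a pair $(X_k,L_k)\in\mathbb R^p\times\mathbb R$. Conditionally on the past, on $\theta_k$, and on the learner's choices in episode $k$,
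$$\mathbb E[X_k]=\phi^{\pi_k},\qquad \mathbb E[L_k]=V_k^{\pi_k},\qquad \|X_k\|\le\sigma,\quad |L_k|\le\sigma,$$
where $\sigma\ge H$ is known. The law of the noise is otherwise arbitrary and unknown.

**Theorem 2.1 (Main result).** *For every $\delta\in(0,1)$, under first-moment feedback, Algorithm 1 satisfies*
$$\mathrm{Reg}_K=\widetilde O\big(\sigma\,(dH)^{16}\sqrt K\big)$$
*with probability at least $1-\delta$. Its running time is polynomial in $d,H,K,\log(\sigma/\delta)$. Each deployed policy chooses an action at state $s$ by at most $2d+1$ linear minimizations over $\{\phi_h(s,a):a\in\mathcal A\}$.*

The rate $\sqrt K$ is optimal because multi-armed bandits are a special case. Two concrete observation models follow at once.

**Corollary 2.2.** *Polynomial-time learning is possible in each of the following models.*

1. *The learner sees the total loss and the feature $\phi_h(s_h,a_h)$ at one uniformly random layer $h$. The regret is $\widetilde O(\mathrm{poly}(d,H)\sqrt K)$.*
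2. *The learner receives one $\alpha$-locally private bit per episode, $\alpha\le1$, from a fixed public-coin channel. The regret is $\widetilde O(\mathrm{poly}(d,H)\sqrt K/\alpha)$.*

*Proof.* For the first model, put $H\phi_h(s_h,a_h)$ in block $h$ of $X_k$ and zero elsewhere, so that $\sigma=H$.

For the second, let $v\in[-1,1]^{p+1}$ list the realized features and the total loss divided by $H$. For a public uniform index $j$, report a random sign with mean $v_j\tanh(\alpha/2)$. Its likelihood ratios are at most $e^\alpha$. Rescaling gives unbiased $(X_k,L_k)$ with $\sigma=(p+1)H/\tanh(\alpha/2)$. ∎

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the unit ball of $\mathbb R^p$, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The $e_i$ are standard basis vectors. The symbol $\widetilde O$ hides powers of $\iota=\lceil C_0\log(2p\sigma K/\delta)\rceil$, where $C_0$ is a large universal constant.

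## 3 Algorithm Overview

As in Liu, Wei and Zhou (2026), we maintain a convex body $\mathcal O\supseteq\mathcal K$ and the density $q(x)\propto e^{-\langle Z,x\rangle}\mathbf 1\{x\in\mathcal O\}$. Write $\mu,\Sigma$ for its mean and covariance. The routine MomentEstimate$(\mathcal O,Z)$, described in Section 6, returns estimates with
$$\|\widehat\mu-\mu\|_{\Sigma^{-1}}\le\xi:=\frac1{1100p},\qquad \tfrac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma. \tag{1}$$
For a large universal constant $C_1$, set
$$\epsilon=\frac{\sigma p^8}{\sqrt K},\quad W=C_1\sigma p^{19/2}\iota^7\sqrt K,\quad E=5p^{5/2}W,\quad D=3000p^2E,\quad \eta=\frac1{40000\,pD}.$$
We assume $\epsilon\le1$, since otherwise $\mathrm{Reg}_K\le HK$ already proves the theorem.

> **Algorithm 1: Exponential weights in blocks**
>
> Set $\mathcal O\leftarrow2\sqrt H\,\mathbb B$ and $Z\leftarrow0$. While episodes remain, run the following block.
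>
> 1. Compute $(\widehat\mu,\widehat\Sigma)\leftarrow$ MomentEstimate$(\mathcal O,Z)$. Set $M\leftarrow\widehat\Sigma^{1/2}/12$ and $S\leftarrow0\in\mathbb R^p$.
> 2. For each $(i,\chi)\in[p]\times\{\pm1\}$, start a fresh copy of Steer$(\widehat\mu+\chi Me_i)$.
> 3. In each episode $k$, draw $(i,\chi)$ with probability $\omega(i,\chi)=\frac1{2p}\big(1-\frac{\chi S_i}{2D}\big)$. That copy plays the episode and receives $X_k$. Update
> $$S\leftarrow S+\widehat g_k,\qquad \widehat g_k=\frac{\chi L_k}{2\omega(i,\chi)}\,e_i .$$
> Stop when $\|S\|\ge D$, when the copy returns a cut, or when $k=K$.
> 4. If the copy with target $y$ returned a cut $c$, set $\mathcal O\leftarrow\mathcal O\cap\{x:\langle c,x-y\rangle\ge0\}$.
> 5. Set $Z\leftarrow Z+\eta G$, where $G=M^{-1}S-17EZ$.

**Step 1. Fix the targets.** A block uses $2p$ targets on a scaled covariance ellipsoid of $q$. They remain fixed until the block ends.

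**Step 2. Follow each target or exclude it.** In every episode assigned to it, Steer$(y)$ draws a policy from a finite mixture. For $\|y\|\le2\sqrt H$ it has two properties, on the high-probability event $\mathcal E$ defined in Appendix B.

- **(S1)** The mean features $x_1,x_2,\dots$ of its mixtures satisfy $\sum_t\|x_t-y\|\le W$.
- **(S2)** If it stops and returns a cut $c$, then $\|c\|\le1$ and $\langle c,u-y\rangle\ge\epsilon/2$ for all $u\in\mathcal K$.

Property (S1) includes all the episodes that Steer spends exploring. Property (S2) keeps $\mathcal K+\frac\epsilon2\mathbb B$ inside $\mathcal O$.

**Step 3. Favor the better targets.** The vector $S$ estimates $M\Theta$, where $\Theta$ is the sum of the loss vectors in the current block. The probabilities $\omega$ lean toward the targets that have had lower loss.

## 4 Sketch of Regret Analysis

Every block restarts Steer and incurs errors of order $\sqrt K$, and there may be many blocks. The analysis shows that each completed block pays for its own errors. Fix $u\in\mathcal K$ and define
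$$\Psi=\log\int_{\mathcal O}e^{-\langle Z,x-u\rangle}\,dx .$$

**The gain within a block.** Summing the increments of $\|S\|^2$ shows that the learner's loss in a block is at most
$$\langle\widehat\mu,\Theta\rangle-\frac{\|S\|^2}{4pD}+2E. \tag{2}$$
A block that reaches $\|S\|\ge D$ therefore beats the center $\widehat\mu$ by about $D/(4p)$.

**Bias and bonus.** The estimate $M^{-1}S$ of $\Theta$ has error $O(E)$ in the $\Sigma$-norm. The term $-17EZ$ in $G$ is the bias correction used by Liu, Wei and Zhou. It replaces the comparator-dependent effect of this error by $O(pE)$. If $R$ is the block's regret against $u$, and primes denote values after the update, we obtain
$$\eta R\le\Psi-\Psi'+\underbrace{\frac{\eta D}{8p}}_{\text{all errors}}-\underbrace{\frac{\eta\|S\|^2}{4pD}}_{\text{gain in the block}}+\underbrace{\frac12\log q(\mathcal O')}_{\text{effect of a cut}}. \tag{3}$$
If $\|S\|\ge D$, the gain exceeds the errors. If a cut is returned, it removes at least a fifth of the mass of $q$, which also outweighs the errors. The potential then telescopes. Appendix C gives the full proof.

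**Lemma 4.1 (Regret bound).** *On $\mathcal E$, if every copy of Steer satisfies (S1) and (S2), then*
$$\mathrm{Reg}_K\le\frac p\eta\log\frac{4\sqrt H}\epsilon+D .$$

## 5 From a target feature vector to a sequence of policies

This section builds Steer from a planner called Certify. Set
$$\beta=5p^{3/2}\sqrt\iota,\qquad \tau=\frac1{256p^2\beta},\qquad \rho=\frac\tau{21p\beta},\qquad \gamma=\frac1{120p}.$$
Note that $1/\rho=O(p^6\iota)$. Given $\|c\|\le1$ and $\|y\|\le2\sqrt H$, the *margin* of a policy is $\mathrm{mar}(\pi)=\langle c,\phi^\pi-y\rangle$.

> **Certification from relative measurements.** Certify$(c,y)$ queries policies adaptively. An answer $\widehat x(\pi)\in\mathbb R^p$ is *valid* if
> $$m(\pi):=\langle c,\widehat x(\pi)-y\rangle\ge\epsilon\qquad\text{and}\qquad\|\widehat x(\pi)-\phi^\pi\|\le\rho\,m(\pi).$$
> If all answers are valid, Certify terminates after $O(p^3\iota^3)$ queries, and *every* policy has margin at least $\epsilon/2$.

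Thus a policy with a large margin needs only a coarse measurement. Section 5.1 uses this guarantee, and Section 5.2 constructs the planner.

### 5.1 Following the target or excluding it

Steer keeps a pool of triples $(\pi_i,z_i,r_i)$ with $\|z_i-(\phi^{\pi_i}-y)\|\le r_i$. The pool defines a polytope of candidate cuts and its support function:
$$\mathcal C=\{c:\|c\|_\infty\le p^{-1/2},\ \langle c,z_i\rangle+r_i\ge0\ \text{for all } i\},\qquad \nu(z)=\max_{c\in\mathcal C}\langle c,z\rangle .$$
By linear programming duality,
$$\nu(z)=\min_{\lambda\ge0}\Big\{p^{-1/2}\Big\|z+\sum_i\lambda_iz_i\Big\|_1+\sum_i\lambda_ir_i\Big\}.$$
Take a minimizer $\lambda$ and put $\kappa=1/(1+\sum_i\lambda_i)$. The mixture $\mathrm{Mix}(\pi,z)$ plays its *first component* $\pi$ with probability $\kappa$, and $\pi_i$ with probability $\kappa\lambda_i$. If $\|z-(\phi^\pi-y)\|\le r$, its mean feature $x$ satisfies
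$$\|x-y\|\le\kappa\Big(r+\Big\|z+\sum_i\lambda_iz_i\Big\|+\sum_i\lambda_ir_i\Big)\le\kappa\big(r+\sqrt p\,\nu(z)\big). \tag{4}$$
So $\nu(z)$ controls the deviation incurred per sample of $\pi$.

> **Algorithm 2: Steer$(y)$**
>
> Start with an empty pool.
>
> 1. Let $c$ be the mean returned by MomentEstimate$(\mathcal C,0)$. Start Certify$(c,y)$ afresh.
> 2. If Certify terminates, return the cut $c$. Otherwise let $\pi$ be its next query, and set $z\leftarrow0$, $r\leftarrow3\sqrt H$.
> 3. While $r>\rho\max\{\gamma\nu(z),\epsilon\}$, run a *stage*:
>    - Play $\mathrm{Mix}(\pi,z)$ until its first component has been drawn $n=\lceil32\sigma^2\iota/r^2\rceil$ times.
>    - Replace $z$ by the average of $X_k-y$ over those $n$ episodes, and halve $r$.
> 4. Take the first case that applies:
>    - **(a)** If $\gamma\nu(z)\le\epsilon$, play $\mathrm{Mix}(\pi,z)$ from now on.
>    - **(b)** If $\langle c,z\rangle\ge\gamma\nu(z)$, answer $\widehat x(\pi)=y+z$ and go to line 2.
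>    - **(c)** Otherwise add $(\pi,z,r)$ to the pool and go to line 1.

On $\mathcal E$, all moment estimates satisfy (1), the invariant $\|z-(\phi^\pi-y)\|\le r$ holds, and each stage uses at most $3n/\kappa$ episodes. Lemma C.1(a) then gives $c\in\mathcal C\subseteq\mathbb B$. We first bound the number of restarts.

**Lemma 5.1.** *On $\mathcal E$, case (c) occurs at most $p\iota$ times in each copy of Steer.*

*Proof.* Let $\bar c$ and $\Sigma_{\mathcal C}$ be the mean and covariance of the uniform law on $\mathcal C$. In case (c), put $\nu=\nu(z)>0$ and $a=\|z\|_{\Sigma_{\mathcal C}}$. Lemma C.1(b) with $Z=0$, together with (1), gives
$$\nu\le\langle c,z\rangle+(4p+\xi)a\le\gamma\nu+5pa .$$
Hence $\nu\le6pa$. The loop has ended and case (a) does not apply, so $r\le\gamma\nu$. Therefore
$$\langle\bar c,z\rangle+r\le2\gamma\nu+\xi a\le a/6 .$$
The new constraint thus removes every $c'$ with $\langle c'-\bar c,z\rangle<-a/6$. By Lemma C.1(a), this is at least a fifth of the volume of $\mathcal C$.

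Every pool entry has $r_i\ge\rho\epsilon/2$ and $\|z_i\|\le6\sqrt H$. So at all times
$$\frac{\rho\epsilon}{12\sqrt p}\,\mathbb B\subseteq\mathcal C\subseteq\mathbb B. \tag{5}$$
Comparing volumes bounds the number of additions by $p\log(12\sqrt p/(\rho\epsilon))/\log(5/4)\le p\iota$. ∎

**Lemma 5.2.** *If Certify has the stated guarantee, then on $\mathcal E$ Steer satisfies (S1) and (S2).*

*Proof.* In case (b), $m(\pi)=\langle c,z\rangle\ge\gamma\nu(z)>\epsilon$ and $r\le\rho\gamma\nu(z)\le\rho m(\pi)$. Every answer is therefore valid, which proves (S2).

A stage is run only when $\nu(z)<r/(\rho\gamma)$ and $r>\rho\epsilon$. By (4), its total deviation from $y$ is at most
$$3n\big(r+\sqrt p\,\nu(z)\big)=O\Big(\frac{\sigma^2\iota\sqrt p}{\rho\gamma r}\Big).$$
The radii halve, so all stages of one query together cost
$$O\Big(\frac{\sigma^2\iota\sqrt p}{\rho^2\gamma\epsilon}\Big)=O\Big(\frac{\sigma^2p^{27/2}\iota^3}\epsilon\Big).$$
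By Lemma 5.1 there are $O(p^4\iota^4)$ queries in total. In case (a), (4) bounds the deviation in each later episode by $\rho\epsilon+\sqrt p\,\epsilon/\gamma$. Altogether,
$$\sum_t\|x_t-y\|=O\Big(\frac{\sigma^2p^{35/2}\iota^7}\epsilon+p^{3/2}\epsilon K\Big)\le W.\qquad∎$$

### 5.2 Planning and evaluating from first moments

**Theorem 5.3 (Certification).** *In a linear MDP, if every answer is valid, then Algorithm 3 terminates after $O(p^3\iota^3)$ queries, and $\mathrm{mar}(\pi)\ge\epsilon/2$ for every Markov policy $\pi$.*

The planner works backward through the layers, with cost $\langle c_h,\phi_h(s,a)\rangle$ at layer $h$. We describe its three tasks here and prove the theorem in Appendix D.

**Task 1: Regression across policies.** Each layer has a list $\mathcal L_h$ of previously queried policies, initially empty. Each policy supplies one data point, weighted according to its margin:
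$$\Lambda_h=I+\sum_{\pi'\in\mathcal L_h}\frac{\widehat x_h(\pi')\widehat x_h(\pi')^\top}{(\tau m(\pi'))^2}.$$
Ridge regression on these points produces a weight vector $\widehat w_h$.

**Task 2: A measurable bonus.** Let $v_{h,1},\dots,v_{h,2d}$ be the vectors $\pm\beta\Lambda_h^{-1/2}e_i$, and let $v_{h,0}=0$. With a fixed tie-breaking rule, define
$$a^j(s)\in\arg\min_a\langle\widehat w_h+v_{h,j},\phi_h(s,a)\rangle,\qquad \Delta_j(s)=\langle v_{h,j},\phi_h(s,a^0(s))-\phi_h(s,a^j(s))\rangle .$$
Each $\Delta_j(s)$ is nonnegative. The bonus is
$$b_h(s)=\min\{\Delta(s),2\sqrt H\},\qquad \Delta(s)=\sum_{j=1}^{2d}\Delta_j(s).$$
*Rule $j$* at layer $h$ plays $a^j(s)$ with probability $\min\{1,2\sqrt H/\Delta(s)\}$, read as $1$ if $\Delta(s)=0$. Otherwise it plays $a^0(s)$. In particular, rule $0$ is greedy for $\widehat w_h$.

Write $\pi[t\to j]$ for $\pi$ with layer $t$ replaced by rule $j$. This replacement does not change the law of $s_t$. Consequently, for every policy $\pi$,
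$$\mathbb E^\pi[b_t(s_t)]=\sum_{j=1}^{2d}\big\langle v_{t,j},\ \phi_t^{\pi[t\to0]}-\phi_t^{\pi[t\to j]}\big\rangle. \tag{6}$$
The policy's own randomization carries out the clipping, so the clipped bonus is visible in first moments.

**Task 3: Control of measurement error.** A regression label combines answers for several policies, and it is accurate only if their margins are small. The routine Climb moves to neighboring policies while the margin keeps doubling. We will show that it either finds a policy poorly covered by the lists, or verifies that the label is accurate.

> **Algorithm 3: Certify$(c,y)$**
>
> Answers are stored and reused. A stored policy keeps the rules with which it was built.
>
> **Climb$(\pi,h)$.** Obtain answers for $\pi$ and for all $\pi[t\to j]$ with $t>h$ and $0\le j\le2d$.
> - If one of these policies $\pi''$ has $\|\widehat x_t(\pi'')\|_{\Lambda_t^{-1}}>\tau m(\pi'')$ for some $t\in[H]$, add it to that list $\mathcal L_t$ and start a new pass.
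> - Otherwise, if the largest value of $m$ among them exceeds $2m(\pi)$, replace $\pi$ by a maximizer and repeat.
> - Otherwise stop.
>
> **One pass.**
> 1. For $h=H,\dots,1$:
>    - For each $\pi'\in\mathcal L_h$, let $\pi$ follow $\pi'$ through layer $h$ and rule $0$ afterward. Run Climb$(\pi,h)$. With $\pi$ still denoting the starting policy, set
>    $$Y(\pi')=\sum_{t\ge h}\langle c_t,\widehat x_t(\pi)\rangle-\sum_{t>h}\sum_{j=1}^{2d}\langle v_{t,j},\widehat x_t(\pi)-\widehat x_t(\pi[t\to j])\rangle .$$
>    - Set $\widehat w_h=\Lambda_h^{-1}\sum_{\pi'\in\mathcal L_h}\widehat x_h(\pi')Y(\pi')/(\tau m(\pi'))^2$. This defines the rules at layer $h$.
> 2. Run Climb$(\pi^0,0)$, where $\pi^0$ uses rule $0$ at every layer. Then terminate.

### 5.3 Final Regret Bound

*Proof of Theorem 2.1.* The event $\mathcal E$ has probability at least $1-\delta$ by Lemma B.1. On this event, Theorem 5.3 and Lemma 5.2 give (S1) and (S2). Lemma 4.1 then yields
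$$\mathrm{Reg}_K=O(p^2D\iota)=O(p^{13/2}W\iota)=O(\sigma p^{16}\iota^8\sqrt K).$$
The computational claims are proved in the next section. ∎

## 6 Computation

We count real arithmetic operations, including elementary functions and standard matrix operations.

MomentEstimate uses log-concave sampling (Lovász and Vempala, 2007; Ito et al., 2019, Corollary 1). Suppose its domain is the intersection of $R_0\mathbb B$ with explicit halfspaces and contains a ball of radius $r_0$. Then (1) can be obtained with probability $1-e^{-\iota}$, in time polynomial in $p$, $\iota$, $1/\xi$, $R_0/r_0$, $R_0\|Z\|$ and the number of halfspaces. An interior starting point is found by convex programming.

For $\mathcal C$, these quantities are bounded by Lemma 5.1 and (5). The body $\mathcal O$ contains a ball of radius $\epsilon/2$. Steer always runs a stage before it returns a cut, so there are at most $K$ blocks and at most $K$ cuts.

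It remains to bound $\|Z\|$. Summing $\eta R\le\Psi-\Psi'$ over completed blocks gives $\Psi\le\log\mathrm{Vol}(2\sqrt H\mathbb B)+\eta HK$. For $Z\ne0$, apply Jensen's inequality on the ball of radius $\epsilon/4$ centered at $u-\frac\epsilon4Z/\|Z\|$. This gives $\Psi\ge\frac\epsilon4\|Z\|+\log\mathrm{Vol}(\frac\epsilon4\mathbb B)$. Hence
$$\|Z\|\le\frac4\epsilon\Big(p\log\frac{8\sqrt H}\epsilon+\eta HK\Big).$$

The remaining work consists of polynomially many linear programs and matrix computations. A rule is described by $(\widehat w_h,\Lambda_h,j)$ and is executed with $2d+1$ linear minimizations. The learner itself never evaluates the feature map.

These bounds hold on $\mathcal E$. To make the running time unconditional, the algorithm switches to a fixed greedy policy if it exceeds its time budget or an operation is undefined.

## Appendix A: Related Work

### A.1 Learning MDPs with restricted observations

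Aggregate feedback (Efroni et al., 2021; Cohen et al., 2021; Liu, Wei and Zhou, 2026) hides the per-step losses but reveals the trajectory. Zhuo et al. (2026) hide the trajectory entirely and prove tabular upper and lower bounds that are exponential in $H$. First-moment feedback lies between these two models. Bernstein and Sheldon (2016) estimate uncontrolled finite Markov chains from aggregate counts.

Locally private learning has been studied for tabular MDPs (Garcelon et al., 2021), linear mixture MDPs (Luyo et al., 2021), and linear contextual bandits (Chen et al., 2025). Luyo et al. ask for a locally private algorithm for linear MDPs, and Corollary 2.2 gives one. He (2026) treats adversarial linear MDPs under joint privacy with full-information rewards. Private protocols may release noisy transition counts, second moments, or other nonlinear statistics chosen by the learner. None of these is available in our model.

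### A.2 Origins of the techniques

The reduction to policy features is due to Kong et al. (2024) and Liu et al. (2024), with an efficient contextual version by van Erven et al. (2025). We take the outer body, its cuts, the $2p$ targets and the bias correction from Liu, Wei and Zhou (2026). They build in turn on Ito et al. (2019), Abernethy et al. (2008), Lee et al. (2020), and Zimmert and Lattimore (2022). Paying for restarts with negative regret appears in Hazan and Li (2016) and Bubeck et al. (2017).

Steer uses centroid cuts (Bertsimas and Vempala, 2004) and recovers a mixture from dual constraints, as Papadimitriou and Roughgarden (2008) do. Matching measurement accuracy to suboptimality is familiar from Agarwal et al. (2011).

Certify is a form of policy search by dynamic programming (Bagnell et al., 2003), with restarts similar to those of Yin et al. (2022). Mhammedi et al. (2023) explore with spanners of expected features, but fit value functions on individual trajectories. Golowich and Moitra (2024) build bonuses from differences of maxima of linear functions, in order to keep Bellman backups linear. Our bonus is related in form, and its purpose is the identity (6).

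## Appendix B: The Good Event

In episode $k$, let $y_k$ be the target of the selected copy and $x_k$ the mean feature of its mixture. Put $\zeta_k=\langle x_k-y_k,\theta_k\rangle$, so that $|\zeta_k|\le3p$. Define $\widehat g_k^\circ$ like $\widehat g_k$, with $L_k-\zeta_k$ in place of $L_k$. Let $S^{(k)}$ be the value of $S$ just before episode $k$. Since $\|S^{(k)}\|<D$, we have $\omega\ge1/(4p)$, and so
$$\|\widehat g_k\|\le2p\sigma,\qquad\|\widehat g_k-\widehat g_k^\circ\|\le2p|\zeta_k|. \tag{7}$$

Given the selected copy, both $L_k-\zeta_k$ and $V_k^{\pi_k}-\zeta_k$ have conditional mean $\langle y_k,\theta_k\rangle$. Average over $(i,\chi)$ and use $\sum_\chi\chi\,\omega(i,\chi)=-S_i^{(k)}/(2pD)$. Conditionally on the past and $\theta_k$, each of
$$\widehat g_k^\circ-M\theta_k,\qquad \frac{\langle S^{(k)},\widehat g_k^\circ-M\theta_k\rangle}D,\qquad V_k^{\pi_k}-\zeta_k-\langle\widehat\mu,\theta_k\rangle+\frac{\langle S^{(k)},M\theta_k\rangle}{2pD} \tag{8}$$
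then has mean zero. Each has norm $O(p(\sigma+p))$. Here $M$ and $\widehat\mu$ belong to the block containing $k$.

Let $\mathcal E$ be the event that all of the following hold.

1. Every call to MomentEstimate satisfies (1) for its own input.
2. Every completed stage that starts with radius $r$ returns an estimate with error at most $r/2$.
3. Every stage, completed or not, uses at most $3n/\kappa$ episodes.
4. Over every interval of episodes, each sequence in (8) has a sum of norm at most $W$.

**Lemma B.1.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Stop the process at the first violation. Until then, Lemma C.1(a) places all targets in $2\sqrt H\mathbb B$, and the deterministic bounds of Sections 5 and 6 apply. There are $O(Kp^2\iota)$ calls to MomentEstimate, each failing with probability at most $e^{-\iota}$.

We use the following inequality (Pinelis, 1994, Theorem 3.5). A Euclidean martingale with $n$ increments of norm at most $a$ exceeds norm $x$ with probability at most $2\exp(-x^2/(2na^2))$.

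Whether an episode contributes to a stage's average is decided before $X_k$ is generated. The contributing errors $X_k-\phi^\pi$ are therefore martingale differences of norm at most $2\sigma$. Pad them with zeros if the stage is interrupted. Item 2 fails for that stage with probability at most $2\exp(-nr^2/(32\sigma^2))\le2e^{-\iota}$.

If item 3 fails for a stage, its first $\lceil2n/\kappa\rceil$ draws contain fewer than $n$ first components. By the Chernoff bound this has probability at most $e^{-n/4}$. Since $r\le3\sigma$, we have $n\ge3\iota$. At most $K$ stages ever receive an episode.

For item 4, Pinelis's inequality bounds each interval sum by $O(p(\sigma+p)\sqrt{K\iota})\le W$, except with probability $2e^{-\iota}$. There are at most $K^2$ intervals.

The total failure probability is $O(K^2+Kp^2\iota)\,e^{-3\iota/4}$, which is at most $\delta$ for large $C_0$. ∎

## Appendix C: Omitted Proofs in Section 4

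### C.1 Properties of exponential densities

**Lemma C.1.** *Let $q(x)\propto e^{-\langle Z,x\rangle}$ on a convex body $\mathcal O\subset\mathbb R^p$, with mean $\mu$ and covariance $\Sigma$.*

- **(a)** *For $v\ne0$, the set $\{x:\langle v,x-\mu\rangle<-\|v\|_\Sigma/6\}$ has mass at least $1/5$. Every $y$ with $\|y-\mu\|_{\Sigma^{-1}}\le1/6$ lies in $\mathcal O$.*
- **(b)** *$\|Z\|_\Sigma\le\sqrt p$, and $\|u-\mu\|_{\Sigma^{-1}}\le\langle Z,u-\mu\rangle+4p$ for all $u\in\mathcal O$.*
- **(c)** *If $\|v\|_\Sigma\le1/2$, then $\log\mathbb E_qe^{\langle v,x-\mu\rangle}\le\|v\|_\Sigma^2$.*

*Proof.* (a) A centered log-concave variable of unit variance is negative with probability at least $1/e$ and has density at most $1$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). The first claim follows from $1/e-1/6>1/5$. A hyperplane separating $y$ from $\mathcal O$ would contradict the first claim, which proves the second.

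(b) Let $F$ be the entropic barrier of $\mathcal O$, the conjugate of its log-partition function (Bubeck and Eldan, 2015). It is a $p$-self-concordant barrier (Chewi, 2023), with $\nabla F(\mu)=-Z$ and $\nabla^2F(\mu)=\Sigma^{-1}$. This gives $\|Z\|_\Sigma\le\sqrt p$.

Put $y=(\mu+u)/2$ and $a=\|y-\mu\|_{\Sigma^{-1}}$. Theorems 4.1.7 and 4.2.4 of Nesterov (2004) give
$$\langle\nabla F(y)-\nabla F(\mu),y-\mu\rangle\ge\frac{a^2}{1+a}\ge a-1,\qquad\langle\nabla F(y),u-y\rangle\le p .$$
Since $u-y=y-\mu$, we obtain $2a\le\langle Z,u-\mu\rangle+2p+2$.

(c) The log-partition function is self-concordant, being the conjugate of $F$. With $a=\|v\|_\Sigma$, its Taylor remainder is at most $-a-\log(1-a)\le a^2$. ∎

### C.2 Overall regret analysis

*Proof of Lemma 4.1.* Fix $u\in\mathcal K$. By (S2), $u+\frac\epsilon2\mathbb B\subseteq\mathcal O$ throughout. Consider one block, and let $S$ denote its final value. Sums below run over that block, and $\Theta=\sum_k\theta_k$.

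**The loss in the block.** Applying (S1) to the $2p$ copies gives $\sum_k|\zeta_k|\le2p^{3/2}W$. Together with (7), item 4 of $\mathcal E$, and $E=5p^{5/2}W$, this yields
$$\|S-M\Theta\|\le E,\qquad\Big|\sum_k\langle S^{(k)},\widehat g_k-M\theta_k\rangle\Big|\le DE,$$
$$\sum_kV_k^{\pi_k}\le\langle\widehat\mu,\Theta\rangle-\frac1{2pD}\sum_k\langle S^{(k)},M\theta_k\rangle+E .$$
Also $\sum_k\|\widehat g_k\|^2\le4p^2\sigma^2K\le DE$, so
$$2\sum_k\langle S^{(k)},\widehat g_k\rangle=\|S\|^2-\sum_k\|\widehat g_k\|^2\ge\|S\|^2-DE .$$
Combining these bounds proves (2). Moreover $\|S\|\le D+2p\sigma\le2D$.

**The bias.** Put $\widehat\Theta=M^{-1}S$. By (1), $\|M^{-1}v\|_\Sigma\le17\|v\|$ for all $v$. Hence $\|\widehat\Theta\|_\Sigma\le34D$ and $\|\widehat\Theta-\Theta\|_\Sigma\le17E$. Lemma C.1(b) gives
$$\begin{aligned}
\langle\widehat\mu-u,\Theta\rangle
&=\langle\mu-u,\widehat\Theta\rangle+\langle\widehat\mu-\mu,\widehat\Theta\rangle+\langle\widehat\mu-u,\Theta-\widehat\Theta\rangle\\
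&\le\langle\mu-u,\widehat\Theta\rangle+34\xi D+17E\big(\langle Z,u-\mu\rangle+5p\big)\\
&=\langle\mu-u,G\rangle+34\xi D+85pE .
\end{aligned}$$
Both $34\xi D$ and $87pE$ are at most $D/(32p)$. By (2), the block's regret $R=\sum_kV_k^{\pi_k}-\langle u,\Theta\rangle$ therefore satisfies
$$R\le\langle\mu-u,G\rangle+\frac D{16p}-\frac{\|S\|^2}{4pD}. \tag{9}$$

**The potential.** We have $\|G\|_\Sigma\le34D+17E\sqrt p\le35D$, so $2\eta\|G\|_\Sigma\le1/2$. Cauchy–Schwarz and Lemma C.1(c) give
$$\begin{aligned}
\Psi'-\Psi&=-\eta\langle\mu-u,G\rangle+\log\mathbb E_q\big[\mathbf 1_{\mathcal O'}(x)\,e^{-\eta\langle G,x-\mu\rangle}\big]\\
&\le-\eta\langle\mu-u,G\rangle+\tfrac12\log q(\mathcal O')+2\eta^2(35D)^2 .
\end{aligned}$$
The last term is at most $\eta D/(16p)$. Combining this with (9) proves (3).

If $\|S\|\ge D$, then (3) gives $\eta R\le\Psi-\Psi'$. Suppose instead that the block ends with a cut $c$ at target $y$. Then $c\ne0$ by (S2), and
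$$\|y-\mu\|_{\Sigma^{-1}}\le\xi+\sqrt2/12<1/6 .$$
Lemma C.1(a) gives $q(\mathcal O')\le4/5$. Since $\eta D/(8p)<\frac12\log\frac54$, we again have $\eta R\le\Psi-\Psi'$.

Only the last block can end for neither reason, and it adds at most $D/(8p)$ to the regret. Initially $\Psi=\log\mathrm{Vol}(2\sqrt H\mathbb B)$. At the end, Jensen's inequality on $u+\frac\epsilon2\mathbb B$ gives $\Psi\ge\log\mathrm{Vol}(\frac\epsilon2\mathbb B)$. Summing over blocks proves the bound against $u$. The event $\mathcal E$ does not depend on $u$, so the bound holds for all comparators simultaneously. ∎

## Appendix D: Omitted Proofs in Section 5

Assume throughout that all answers are valid. Since $\rho\le1/8$ and $\mathrm{mar}(\pi)\le3\sqrt H$, every queried policy satisfies
$$\tfrac78m(\pi)\le\mathrm{mar}(\pi)\le\tfrac98m(\pi),\qquad\epsilon\le m(\pi)\le4\sqrt H. \tag{10}$$

### D.1 Number of queries

Adding a policy to $\mathcal L_h$ more than doubles $\det\Lambda_h$. Each normalized data point $\widehat x_h(\pi')/(\tau m(\pi'))$ has norm at most $2/(\tau\epsilon)$. If a list reached length $d\iota$, we would have
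$$2^\iota\le(\det\Lambda_h)^{1/d}\le1+\frac{4d\iota}{(\tau\epsilon)^2}=O(p^8\iota^2K),$$
which is false for large $C_0$. Thus $|\mathcal L_h|<d\iota$.

It follows that there are at most $p\iota+1$ passes, each with at most $p\iota+1$ climbs. By (10), a climb takes at most $\iota$ steps, and each step makes at most $3p$ queries. The total is $O(p^3\iota^3)$.

The rest of the appendix concerns the final pass, in which no list changes.

### D.2 Optimism

Let $V_h^\pi$ and $V_h^*$ be the value of $\pi$ and the minimal value, from layer $h$ onward, under the costs $\langle c_t,\phi_t\rangle$. Since $\sum_t\|c_t\|\le\sqrt H$, both lie in $[-\sqrt H,\sqrt H]$. Set $\widetilde V_{H+1}=0$ and
$$\widetilde Q_h(s,a)=\langle c_h,\phi_h(s,a)\rangle+\mathbb E\big[\widetilde V_{h+1}(s_{h+1})\mid s,a\big],\qquad\widetilde V_h(s)=\widetilde Q_h(s,a^0(s))-b_h(s).$$
These are the true values of $\pi^0$ with the bonuses subtracted. They lie in the interval
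$$\big[-\sqrt H-2H^{3/2},\ \sqrt H\big]. \tag{11}$$
By linearity of the MDP, $\widetilde Q_h=\langle w_h,\phi_h\rangle$ for
$$w_h=c_h+\sum_{s'}\psi_h(s')\widetilde V_{h+1}(s'),\qquad\|w_h\|\le4\sqrt d\,H^{3/2}\le\beta .$$
Call layer $h$ *accurate* if $w_h-\widehat w_h\in\mathrm{conv}\{v_{h,1},\dots,v_{h,2d}\}$.

**Lemma D.1.** *Let $0\le h\le H$, and suppose all layers after $h$ are accurate. If $\pi$ uses one of the rules $0,\dots,2d$ at each layer after $h$, then for every $s$,*
$$V_{h+1}^\pi(s)\le V_{h+1}^*(s)+4H\,\mathbb E^\pi\Big[\sum_{t>h}b_t(s_t)\,\Big|\,s_{h+1}=s\Big].$$

*Proof.* Fix a layer $t>h$ and a state $s$. Suppress them in the notation and write $\phi^j=\phi_t(s,a^j(s))$. Optimality of $a^0$ and $a^j$ gives, for every action $a$,
$$0\le\langle\widehat w,\phi^j-\phi^0\rangle\le\Delta_j,\qquad\langle\widehat w+v_j,\phi^0-\phi_t(s,a)\rangle\le\Delta_j .$$
For any $i$, choose $i'$ with $v_{i'}=-v_i$. Then
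$$\langle\widehat w+v_i,\phi^j-\phi^0\rangle=2\langle\widehat w,\phi^j-\phi^0\rangle+\langle\widehat w+v_{i'},\phi^0-\phi^j\rangle\le3\Delta .$$
The vector $w_t$ is a convex combination of the $\widehat w+v_i$. Hence
$$\widetilde Q_t(s,a^0)\le\min_a\widetilde Q_t(s,a)+\Delta(s),\qquad\widetilde Q_t(s,a^j)\le\widetilde Q_t(s,a^0)+3\Delta(s). \tag{12}$$

We first show $\widetilde V_t\le V_t^*$ by backward induction. If $\Delta(s)\le2\sqrt H$, then $b_t(s)=\Delta(s)$. So (12) and the induction hypothesis give $\widetilde V_t(s)\le\min_a\widetilde Q_t(s,a)\le V_t^*(s)$. Otherwise $b_t(s)=2\sqrt H$, and (11) gives $\widetilde V_t(s)\le-\sqrt H\le V_t^*(s)$.

Next, for every $j$,
$$\widetilde Q_t(s,a^j)-\widetilde V_t(s)\le4H\,b_t(s).$$
If $\Delta(s)\le2\sqrt H$, the left side is at most $4b_t(s)$ by (12). Otherwise the interval (11) has length $(H+1)b_t(s)$, so the left side is at most $(H+2)b_t(s)$.

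Finally, telescoping gives
$$V_{h+1}^\pi(s)-\widetilde V_{h+1}(s)=\mathbb E^\pi\Big[\sum_{t>h}\big(\widetilde Q_t(s_t,a_t)-\widetilde V_t(s_t)\big)\,\Big|\,s_{h+1}=s\Big].$$
Every rule plays only actions of the form $a^j(s)$, so the two preceding bounds prove the lemma. ∎

### D.3 The outcome of a climb

**Lemma D.2.** *Suppose all layers after $h$ are accurate and Climb$(\cdot,h)$ stops at $\bar\pi$. Then every Markov policy $\pi'$ that agrees with $\bar\pi$ through layer $h$ satisfies $\mathrm{mar}(\pi')\ge\frac58m(\bar\pi)$. Moreover, every policy examined in the climb has $m\le2m(\bar\pi)$.*

*Proof.* The second claim holds at the last step by the stopping rule. At each earlier step the climb moves to a maximizer, and $m$ increases along the climb.

Let $\pi''=\bar\pi[t\to j]$ with $t>h$. No list changed, so $\|\widehat x_t(\pi'')\|_{\Lambda_t^{-1}}\le\tau m(\pi'')$. For $1\le i\le2d$ we have $\|v_{t,i}\|_{\Lambda_t}=\beta$ and $\|v_{t,i}\|\le\beta$. Therefore
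$$|\langle v_{t,i},\phi_t^{\pi''}\rangle|\le\beta(\tau+\rho)\,m(\pi'')\le4\beta\tau\,m(\bar\pi).$$
Summing (6) over $t>h$ involves at most $4p$ such terms. Hence
$$4H\,\mathbb E^{\bar\pi}\sum_{t>h}b_t(s_t)\le64Hp\beta\tau\,m(\bar\pi)\le\tfrac14m(\bar\pi).$$
The policies $\bar\pi$ and $\pi'$ have the same expected cost through layer $h$ and the same law of $s_{h+1}$. Lemma D.1 and $V_{h+1}^*\le V_{h+1}^{\pi'}$ thus give $\mathrm{mar}(\bar\pi)\le\mathrm{mar}(\pi')+\frac14m(\bar\pi)$. Now apply (10). ∎

### D.4 Accuracy of the regression

**Lemma D.3.** *Every layer is accurate.*

*Proof.* We use backward induction, so assume that all layers after $h$ are accurate. Fix $\pi'\in\mathcal L_h$. Let $\pi$ and $\bar\pi$ be the start and end of its climb. Both agree with $\pi'$ through layer $h$, so Lemma D.2 and (10) give
$$\tfrac58m(\bar\pi)\le\mathrm{mar}(\pi')\le\tfrac98m(\pi').$$
Every policy examined in this climb therefore has $m\le4m(\pi')$, and its answer has error at most $4\rho\,m(\pi')$.

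Since $\pi$ uses rule $0$ after layer $h$,
$$\langle w_h,\phi_h^{\pi'}\rangle=\mathbb E^\pi\Big[\sum_{t\ge h}\langle c_t,\phi_t(s_t,a_t)\rangle-\sum_{t>h}b_t(s_t)\Big].$$
By (6), the right side is the formula for $Y(\pi')$ with true features in place of answers. Including the error in $\widehat x_h(\pi')$, we obtain
$$|Y(\pi')-\langle w_h,\widehat x_h(\pi')\rangle|\le\big(4(1+4p\beta)+\beta\big)\rho\,m(\pi')\le\tau m(\pi').$$

Let $U$ be the matrix with rows $\widehat x_h(\pi')^\top/(\tau m(\pi'))$. Then $\Lambda_h=I+U^\top U$. The normalized labels equal $Uw_h+f$ for some vector $f$ with $\|f\|_\infty\le1$. Thus $\widehat w_h-w_h=\Lambda_h^{-1}(U^\top f-w_h)$, and
$$\|\widehat w_h-w_h\|_{\Lambda_h}\le\|f\|+\|w_h\|\le\sqrt{d\iota}+4\sqrt d\,H^{3/2}\le\beta/\sqrt d .$$
It follows that $\|\Lambda_h^{1/2}(w_h-\widehat w_h)\|_1\le\beta$, which says that layer $h$ is accurate. ∎

*Proof of Theorem 5.3.* Section D.1 proves termination and the query bound. By Lemma D.3, Lemma D.2 applies to the final climb, where $h=0$ and the agreement condition is empty. Every Markov policy $\pi'$ therefore satisfies $\mathrm{mar}(\pi')\ge\frac58m(\bar\pi)\ge\epsilon/2$. ∎
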